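# Smallest test sets for the Q-property of multiplicative transformations in semidefinite linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a real matrix of order $n\ge 3$. We show that the Q-property of $X\mapsto AXA^T$ is decided by solvability on one fixed $n$-dimensional space of right-hand sides, and that no smaller space will do. We also characterize the spaces whose nonsingular members decide it. Their least dimension is $2n-O(\log n)$, and is exactly $2n-2$ when $n=2^k+2$, $k\ge1$.

*Keywords:* Multiplicative transformations; Complementarity; Test sets; Nonsingular bilinear maps

## 1. Introduction

Let $V:=\mathcal S^{n\times n}$ be the space of real symmetric matrices of order $n$, and write $X\succeq0$ when $X\in V$ is positive semidefinite. For $A\in\mathbb R^{n\times n}$, put $M_A(X):=AXA^T$. Given $Q\in V$, the semidefinite linear complementarity problem SDLCP$(M_A,Q)$ asks for $X\in V$ with
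$$X\succeq0,\qquad Y:=AXA^T+Q\succeq0,\qquad XY=0;$$
see [5]. The transformation $M_A$ has the Q-property if this problem is solvable for every right-hand side $Q$.

Call $A$ *definite* if $A+A^T$ is positive definite or negative definite. Definiteness implies the Q-property [10]. The converse was proved for $n=2$ in [10], for normal $A$ in [2], and in general by Balaji [1]. The related $Q_0$-property was recently characterized for $A$ of rank one [11]. To show that a nonsingular $A$ is definite, the proof in [1] uses a right-hand side of rank two, chosen after $A$ is known. We ask how far the hypothesis "for every $Q$" can be weakened when the right-hand sides are fixed in advance.

Call $\mathcal T\subseteq V$ a *test set* if, for every $A\in\mathbb R^{n\times n}$, solvability of SDLCP$(M_A,Q)$ for all $Q\in\mathcal T$ implies that $M_A$ has the Q-property. In the standard linear complementarity problem, finitely many right-hand sides suffice to recognize P-matrices [8]. For nonnegative matrices, the analogues of $M_A$, the Q-property means that the diagonal is positive [9], and $n$ right-hand sides decide this. For $M_A$, even countably many are not enough. For $b\in\mathbb R^n\setminus\{0\}$, define the $n$-dimensional space
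$$\mathcal A_b:=\{ab^T+ba^T: a\in\mathbb R^n\}.$$

**Theorem 1.** *Let $n\ge3$.*

1. *Each $\mathcal A_b$ is a test set. In particular, the matrices vanishing outside the first row and column form a test set.*
2. *Every test set has Hausdorff dimension at least $n-1$, and every subspace which is a test set has dimension at least $n$. Both bounds are attained.*
3. *If $n$ is odd, the spaces $\mathcal A_b$ are the only $n$-dimensional subspaces which are test sets.*

These optimal spaces consist of singular matrices. Without singular right-hand sides the answer is quite different. For a subspace $\mathcal T\subseteq V$, let $\mathcal T^\times$ be the set of its nonsingular members.

**Theorem 2.** *Let $n\ge3$ and let $\mathcal T$ be a subspace of $V$. The following are equivalent.*

1. *$\mathcal T^\times$ is a test set.*
2. *For all nonzero $u,v\in\mathbb R^n$ with $u^Tv=0$, there is $Q\in\mathcal T^\times$ with $Qu=v$.*

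Let $t(n)$ be the least dimension of such a subspace. Let $h(n)$ be the least $d$ for which there is a symmetric bilinear map $\beta:\mathbb R^n\times\mathbb R^n\to\mathbb R^d$ that is *nonsingular*, meaning that $\beta(x,y)\neq0$ whenever $x,y\ne0$. This number goes back to Hopf [6]. It is also the least number of quadratic measurements needed for real generalized phase retrieval [12].

**Theorem 3.** *Let $n\ge3$.*

1. *$2n-6\log_2n<h(n)-1\le t(n)\le\max\{h(n),\,n+3\}$.*
2. *The nonsingular Hankel matrices form a test set, so $t(n)\le2n-1$. If $n$ is even, then $t(n)\le 2n-2$.*
3. *If $n=2^k+2$ with $k\ge1$, then $t(n)=2n-2$.*

Thus excluding singular right-hand sides asymptotically doubles the dimension required, and $t(n)\in\{h(n)-1,h(n)\}$ for all large $n$. The estimate $h(n)=2n-O(\log n)$ is known [12]; what is new in Theorem 3 concerns $t(n)$. We do not decide in general which of the two values $t(n)$ takes, nor whether Theorem 1(3) holds for even $n$.

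## 2. Preliminaries

Throughout, $n\ge3$. We use the following notation.

- The symbol $\perp$ refers to the usual inner product. For a subspace $\mathcal T\subseteq V$, we write $\mathcal Tx:=\{Qx:Q\in\mathcal T\}$.
- For such a subspace, $\mathcal N:=\{x: x^TQx=0\text{ for all }Q\in\mathcal T\}$ and $\Omega:=\mathbb R^n\setminus\mathcal N$.
- For $Q\in V$, the space $W_Q:=\operatorname{ran}Q$ carries the nondegenerate symmetric form
$$[Qx,w]:=x^Tw\qquad(x\in\mathbb R^n,\ w\in W_Q).$$
A vector $w\in W_Q$ is *neutral* if $[w,w]=0$. Replacing $Q$ by $-Q$ changes the sign of this form.

Note that $A$ is definite if and only if $x^TAx\ne0$ for all $x\ne0$.

**Definition 1.**

- A *splitting* of $Q$ is a decomposition $W_Q=W_+\oplus W_-$ with $[W_+,W_-]=0$, such that the form is positive definite on $W_+$ and negative definite on $W_-$.
- An *orthogonal pair* is a pair $(u,v)$ of nonzero vectors with $u\perp v$. We say that $Q$ *detects* it if $v$ is a neutral vector of $W_Q$ and $Qu\in\mathbb Rv$.
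- A space $\mathcal T$ of symmetric matrices is *separating* if $x$ and $y$ are linearly dependent whenever $x^TQy=0$ for all $Q\in\mathcal T$. Equivalently, $\mathcal Tx\supseteq x^\perp$ for all $x\neq0$.

The following known results are used only for Theorems 2 and 3. Embeddings are smooth.

**Theorem 4.**

(a) (Hopf [6]) *For $r\ge2$, the projective space $\mathbb RP^r$ does not embed in $\mathbb R^{r+1}$.*

(b) (Davis [3]) *Let $\alpha(m)$ be the number of ones in the binary expansion of $m\ge1$. Then $\mathbb RP^{2(m+\alpha(m)-1)}$ does not immerse in $\mathbb R^{4m-2\alpha(m)}$.*

(c) (Mahowald [7, Theorem 1]) *Let $M$ be a closed connected manifold of even dimension $r$ whose dual Stiefel–Whitney classes satisfy $\bar w_1\bar w_{r-1}\ne0$. For every embedding of $M$ in $\mathbb R^{2r}$, the twisted Euler number of the normal bundle is congruent to $2$ modulo $4$.*

(d) (Waterhouse [13]) *Among pairs $(P_1,P_2)$ of complex symmetric matrices of order $r$, those with $\det(s_1P_1+s_2P_2)\equiv0$ form an algebraic set of codimension $r+1$. Hence the corresponding set of real pairs has codimension at least $r+1$.*

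## 3. Results

We first express solvability through definite invariant subspaces; see [4] for the general theory of such subspaces. Solving the problems for both $Q$ and $-Q$ then restricts the neutral eigenvectors, and this is the source of our test sets. The lower bounds come from a family of matrices that are not definite but have very few unsolvable right-hand sides.

The subtraction of a common summand in the first proof is a coordinate-free form of the corner reduction in [1, Lemmas 4–6].

**Lemma 1.**

(i) *If SDLCP$(M_A,Q)$ is solvable, then $Q$ has a splitting with $W_-\subseteq\operatorname{ran}A$.*

(ii) *Let $A$ be nonsingular and $C:=A^{-1}$. Then SDLCP$(M_A,Q)$ is solvable if and only if $Q$ has a splitting with $W_+\perp CW_-$. For such a splitting, $W_-$ is invariant under $QC$.*

**Proof.** Let $X$ be a solution, $Z:=AXA^T$ and $Y:=Z+Q$. Choose $P$ of largest trace subject to $0\preceq P\preceq Y$ and $P\preceq Z$. The ranges of $Y-P$ and $Z-P$ have no common vector $w\ne0$, since otherwise a small positive multiple of $ww^T$ could be added to $P$.

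Write $Y-P=G_+G_+^T$ and $Z-P=G_-G_-^T$, with $G_\pm$ of full column rank (possibly empty). Then $G:=[G_+\ G_-]$ has full column rank and $Q=GJG^T$, where $J=\operatorname{diag}(I,-I)$. Hence $W_Q=\operatorname{ran}G$ and $[Ga,Gc]=a^TJc$. So the spaces $W_\pm:=\operatorname{ran}G_\pm$ form a splitting, and
$$W_+\subseteq\operatorname{ran}Y,\qquad W_-\subseteq A(\operatorname{ran}X).$$
As $\operatorname{ran}X\perp\operatorname{ran}Y$, this proves (i) and the necessity in (ii).

Conversely, suppose that a splitting satisfies $W_+\perp CW_-$. Let the columns of $G_\pm$ be an orthonormal basis of $W_\pm$ for the form $\pm[\cdot,\cdot]$. Expanding $Qx$ in these bases gives $Q=G_+G_+^T-G_-G_-^T$. Thus $X:=CG_-G_-^TC^T$ is a solution, with $Y=G_+G_+^T$.

Finally, $[QCw,w']=(Cw)^Tw'=0$ for $w\in W_-$ and $w'\in W_+$. Hence $QCw\in W_-$. □

**Lemma 2.** *Suppose that SDLCP$(M_A,Q)$ and SDLCP$(M_A,-Q)$ are both solvable. Then $W_Q\subseteq\operatorname{ran}A$. If $A$ is nonsingular and $C=A^{-1}$, the following also hold.*

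(i) *$W_Q$ is the direct sum of a positive definite and a negative definite subspace, both invariant under $QC$.*

(ii) *If an eigenspace of $QC|_{W_Q}$ contains a nonzero neutral vector, then $[\cdot,\cdot]$ is nondegenerate and indefinite on that eigenspace.*

**Proof.** Take the negative parts of the splittings that Lemma 1 gives for $Q$ and for $-Q$. For the form of $Q$, the first is negative definite and the second is positive definite. They intersect trivially, and their dimensions add up to $\operatorname{rank}Q$. This proves the inclusion and (i).

An eigenspace is the direct sum of its intersections with these two invariant subspaces, so the form is nondegenerate on it. If it contains a nonzero neutral vector, both intersections are nonzero. □

Suppose that $Q$ is also nonsingular in Lemma 2, and put $K:=A^{-1}Q$. Applying $Q^{-1}$ to the subspaces in (i) gives
$$\mathbb R^n=U_+\oplus U_-,\qquad KU_\pm\subseteq U_\pm,\qquad \pm x^TQx>0\ \text{ for }0\ne x\in U_\pm. \tag{1}$$
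On $\ker(Q-A)=\ker(K-I)$, the forms of $Q$ and of $S:=\frac12(A+A^T)$ agree. So if this kernel contains a vector $x\neq0$ with $x^TSx=0$, then $S$ is nondegenerate and indefinite on it.

The next lemma contains the main implication of [1].

**Lemma 3.** *If SDLCP$(M_A,Q)$ is solvable for all $Q\in\mathcal A_b$, then $A$ is definite.*

**Proof.** Let $a$ be linearly independent of $b$, and put $Q:=ab^T+ba^T$. Then $W_Q=\operatorname{span}\{a,b\}$. These planes span $\mathbb R^n$, so $A$ is nonsingular by Lemma 2. Put $C:=A^{-1}$. Both $a$ and $b$ are neutral, and
$$QCa=(b^TCa)a+(a^TCa)b,\qquad QCb=(b^TCb)a+(a^TCb)b.$$
If $a^TCa=0$ or $b^TCb=0$, then $QC$ has a neutral eigenvector. By Lemma 2(ii), it is then scalar on $W_Q$. Hence either equality implies
$$a^TCa=b^TCb=0,\qquad a^TCb=b^TCa. \tag{2}$$

Suppose that $x^TCx=0$ for some $x\ne0$. Then $b^TCb=0$, either because $x\in\mathbb Rb$ or by (2) with $a=x$. Therefore (2) holds for all $a\notin\mathbb Rb$, and by continuity for all $a$. Its first part says that $C$ is skew-symmetric. Its second part then gives $Cb=0$, a contradiction. So $C$, and hence $A$, is definite. □

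**Lemma 4.** *Let $(u,v)$ be an orthogonal pair with $\|u\|=1$, and let*
$$A:=I-uu^T+vu^T-uv^T.$$
*Then $M_A$ does not have the Q-property, but SDLCP$(M_A,Q)$ is solvable unless $Q$ detects $(u,v)$. Consequently, every orthogonal pair is detected by some member of every test set.*

**Proof.** We have $A+A^T=2(I-uu^T)$, $Au=v$ and $A^Tu=-v$. Thus $x^TAx=0$ exactly when $x\in\mathbb Ru$. So $A$ is nonsingular and not definite, and $M_A$ lacks the Q-property by Lemma 3. Put $C:=A^{-1}$.

Fix $Q$. For $\varepsilon>0$, the matrix $A+\varepsilon I$ is definite, so $M_{A+\varepsilon I}$ has the Q-property [10]. Lemma 1 gives splittings of $Q$ with
$$W_+^\varepsilon\perp(A+\varepsilon I)^{-1}W_-^\varepsilon.$$
Along some sequence $\varepsilon\to0$, these subspaces converge to subspaces $W_\pm\subseteq W_Q$ with $W_+\perp CW_-$. The form $\pm[\cdot,\cdot]$ is positive semidefinite on $W_\pm$. By dimension, each of $W_\pm$ is the full $[\cdot,\cdot]$-orthogonal space of the other. So $R:=W_+\cap W_-$ is the radical of each.

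If $R=0$, then $(W_+,W_-)$ is a splitting, and Lemma 1 gives a solution.

Suppose that $R\ne0$. Every $w\in R$ satisfies $w^TCw=0$, which forces $Cw\in\mathbb Ru$. Hence $R=\mathbb Rv$, and $v$ is a neutral vector of $W_Q$. From $Cv=u$, $C^Tv=-u$ and $W_+\perp CW_-$, we get $u\perp W_++W_-$. This says that $[Qu,W_++W_-]=0$, so $Qu\in R=\mathbb Rv$. Thus $Q$ detects $(u,v)$.

The last assertion follows because detection is unaffected by rescaling $u$. □

**Example.** Take $u=e_1$ and $v=e_n$. Then $A$ is the identity matrix with its four corner entries replaced by $\left[\begin{smallmatrix}0&-1\\1&1\end{smallmatrix}\right]$, a block that occurs in [1, Lemma 11]. By Lemma 4, SDLCP$(M_A,Q)$ is solvable for every nonsingular $Q$ with $q_{1n}=0$. So the nonsingular members of the hyperplane $q_{1n}=0$ do not form a test set. The hyperplane itself is a test set, since it contains $\mathcal A_{e_2}$.

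**Lemma 5.** *Every test set $\mathcal T$ has Hausdorff dimension at least $n-1$.*

**Proof.** The orthogonal pairs form a manifold of dimension $2n-1$. Suppose that $Q$ detects $(u,v)$.

If $Qu\ne0$, then $v=\lambda Qu$ and $u^TQu=0$. Locally, the last equation determines one coordinate of $u$ as a smooth function of $Q$ and the other $n-1$ coordinates. Including $\lambda$, we see that $(u,v)$ is a smooth function of $Q$ and $n$ real parameters.

If $Qu=0$, then $(u,v)=(x-\Pi_Qx,\Pi_Qx)$, where $x=u+v$ and $\Pi_Q$ is the orthogonal projection onto $W_Q$. The map $Q\mapsto\Pi_Q$ is smooth on each manifold of symmetric matrices of fixed rank.

By Lemma 4, the orthogonal pairs are therefore covered by countably many Lipschitz images of subsets of $\mathcal T\times\mathbb R^n$. Hence $2n-1\le\dim_H\mathcal T+n$. □

**Lemma 6.** *Let $n$ be odd. If an $n$-dimensional subspace $\mathcal T$ is a test set, then $\mathcal T=\mathcal A_b$ for some $b$.*

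**Proof.** All sets below are semialgebraic. Let $Q_1,\dots,Q_n$ be a basis of $\mathcal T$. The set $\Delta:=\{u:\mathcal Tu\ne\mathbb R^n\}$ is the zero set of the odd polynomial $\det[Q_1u\ \cdots\ Q_nu]$. So $\dim\Delta\ge n-1$.

Suppose that $\dim\mathcal N<n-1$. For $u\in\Delta\setminus\mathcal N$, the space $\mathcal Tu$ is proper and different from $u^\perp$, so it does not contain $u^\perp$. Therefore
$$\mathcal P:=\{(u,v):u\in\Delta\setminus\mathcal N,\ v\in u^\perp\setminus\mathcal Tu\}$$
has dimension at least $2n-2$. Each pair in $\mathcal P$ is detected by some $Q\in\mathcal T$ of norm one. Since $v\notin\mathcal Tu$, we have $Qu=0$.

Such a $Q$ does not have maximal rank in $\mathcal T$. Indeed, choose $H\in\mathcal T$ with $u^THu\ne0$. For small $\varepsilon\ne0$, the form of $Q+\varepsilon H$ is nondegenerate on $W_Q\oplus\mathbb Ru$.

The members of norm one and nonmaximal rank form a set of dimension at most $n-2$. For each of them, the pairs with $u\in\ker Q$ and $v$ neutral in $W_Q$ form a set of dimension at most $n-1$. So $\dim\mathcal P\le2n-3$, a contradiction.

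Thus $\dim\mathcal N\ge n-1$, and the polynomials $x^TQ_ix$ have a nonconstant real common factor. They are not proportional, so this factor is a linear form $b^Tx$. Hence $\mathcal T\subseteq\mathcal A_b$, and the dimensions agree. □

**Proof of Theorem 1.** Parts 1 and 3 are Lemmas 3 and 6. Solvability is unaffected by multiplying $Q$ by a positive number, so a subspace is a test set exactly when its unit sphere is. Part 2 now follows from Lemma 5. The bounds are attained by the unit sphere of $\mathcal A_b$ and by $\mathcal A_b$. □

We turn to nonsingular right-hand sides. The map $\varphi$ below is the one used by Hopf [6].

**Lemma 7.** *Let $\mathcal T\subseteq V$ be separating, with basis $Q_1,\dots,Q_d$, and put $q(x):=(x^TQ_ix)_{i=1}^d$.*

(i) *$\mathcal N$ lies in a line, so $\Omega$ is connected. Moreover, $\mathcal Tx=\mathbb R^n$ for $x\in\Omega$.*

(ii) *$\varphi:=q/\|q\|$ is an injective immersion of the image of $\Omega$ in $\mathbb RP^{n-1}$ into the sphere $\mathbb S^{d-1}$.*

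(iii) *$\mathbb RP^{n-1}$ embeds in $\mathbb R^{h(n)-1}$, and $d\ge h(n)-1\ge n+1$.*

**Proof.** (i) If $x,y\in\mathcal N$, then $(x+y)^TQ(x-y)=0$ for all $Q\in\mathcal T$. So $x$ and $y$ are dependent. For $x\in\Omega$, the space $\mathcal Tx$ contains $u^\perp$ with $u=x$, and it also contains a vector not orthogonal to $x$.

(ii) Let $x\in\Omega$. If $q(x)=c^2q(y)$, then $(x+cy)^TQ(x-cy)=0$ on $\mathcal T$, so $y\in\mathbb Rx$. If $dq_x(y)=2c\,q(x)$, then $x^TQ(y-cx)=0$ on $\mathcal T$, and again $y\in\mathbb Rx$.

(iii) The components of a nonsingular symmetric bilinear map span a separating space with $\mathcal N=\{0\}$. By (ii), $\mathbb RP^{n-1}$ embeds in $\mathbb S^{h(n)-1}$. It is not a sphere, so the embedding omits a point. Theorem 4(a) now gives $h(n)-1\ge n+1$. Finally, the map
$$(x,y)\mapsto(x^Ty,\ x^TQ_1y,\dots,x^TQ_dy)$$
is nonsingular, so $h(n)\le d+1$. □

**Lemma 8.** *Let $\mathcal T\subseteq V$ be separating and $A\in\mathbb R^{n\times n}$. Put $S:=\frac12(A+A^T)$ and $E(Q):=\ker(Q-A)$. Let $Q_0\in\mathcal T$, $u\in E(Q_0)\cap\Omega$ and $k:=\dim E(Q_0)$. Assume one of the following.*

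(a) *$\dim E(Q)\ge k$ whenever $Q\in\mathcal T$ is near $Q_0$ and $E(Q)$ meets $\Omega$.*

(b) *$S$ is nondegenerate on $E(Q_0)$ and $u^TSu=0$. Moreover, $\dim E(Q)\ge k$ whenever $Q\in\mathcal T$ is near $Q_0$ and $E(Q)$ contains some $x\neq0$ with $x^TSx=0$.*

*Then, for a sufficiently small open neighbourhood $\mathcal O$ of $Q_0$ in $\mathcal T$, the set $\mathcal Z:=\{Q\in\mathcal O:\dim E(Q)\ge k\}$ is a submanifold of codimension $k$. On $\mathcal Z$, the space $E(Q)$ has dimension $k$ and varies smoothly. For $Q\in\mathcal Z$ and $x\in E(Q)$, the tangent space satisfies*
$$\operatorname{Tan}_Q\mathcal Z\subseteq\{H\in\mathcal T:Hx\in\operatorname{ran}(Q-A)\}, \tag{3}$$
*with equality if $x\in\Omega$.*

**Proof.** Let the columns of $B_0$ and $F$ be orthonormal bases of the kernels of $Q_0-A$ and of its transpose, respectively. The matrix
$$\begin{bmatrix}Q-A&F\\B_0^T&0\end{bmatrix}$$
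is nonsingular for $Q$ near $Q_0$. Hence the equations $(Q-A)B=F\Phi$ and $B_0^TB=I$ determine smooth matrices $B(Q)$ and $\Phi(Q)$, with $B(Q_0)=B_0$ and $\Phi(Q_0)=0$. If $x\in E(Q)$ and $\eta=B_0^Tx$, the block matrix annihilates $(x-B\eta,\Phi\eta)$. Therefore
$$E(Q)=B(Q)\ker\Phi(Q),\qquad \Phi(Q)=F^T(Q-A)B(Q). \tag{4}$$

In case (b), put $D:=B^TSB$, and let $R$ be the square root of $D^{-1}D(Q_0)$ given by the power series at $I$. Then $R^TD=DR$, so $R^TDR=D(Q_0)$. Replacing $B,\Phi$ by $BR,\Phi R$ preserves (4) and makes $B^TSB$ constant.

Write $u=B_0\xi$. The derivative of $\Phi(Q)\xi$ at $Q_0$ is $H\mapsto F^THu$, which is onto by Lemma 7(i). So the equation $\Phi(Q)\xi=0$ defines a submanifold of codimension $k$ near $Q_0$.

On this submanifold, $x:=B(Q)\xi$ lies in $E(Q)\cap\Omega$, and $x^TSx=0$ in case (b). The hypothesis and (4) force $\Phi(Q)=0$. Conversely, $\dim E(Q)\ge k$ implies $\Phi(Q)=0$. So the submanifold is $\mathcal Z$, and $E(Q)=\operatorname{ran}B(Q)$ on it.

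Differentiating $(Q-A)B(Q)=0$ along $\mathcal Z$ gives (3). If $x\in\Omega$, both sides of (3) have codimension $k$. □

**Lemma 9.** *Every separating space $\mathcal T\subseteq V$ contains a matrix whose kernel meets $\Omega$ and has dimension at most two.*

**Proof.** Among the members of $\mathcal T$ whose kernels meet $\Omega$, which include $0$, choose $Q_0$ with kernel $E$ of least dimension $m$. Apply Lemma 8(a) with $A=0$. By (3), every $H$ in a subspace of $\mathcal T$ of codimension $m$ maps $E$ into $\operatorname{ran}Q_0=E^\perp$.

So the restrictions to $E$ of the forms in $\mathcal T$ make up a separating space of dimension at most $m$. If $m\ge3$, this contradicts Lemma 7(iii) in order $m$. □

**Lemma 10.** *Let $\mathcal T$ satisfy condition 2 of Theorem 2. If SDLCP$(M_A,Q)$ is solvable for all $Q\in\mathcal T^\times$, then $A$ is definite.*

**Proof.** The space $\mathcal T$ is separating. By Lemma 2, $A$ is nonsingular and (1) holds for each $Q\in\mathcal T^\times$. Put $d:=\dim\mathcal T$, and define $S$ and $E(Q)$ as in Lemma 8. Suppose that $A$ is not definite.

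If $x\neq0$ and $x^TSx=0$, then $(x,Ax)$ is an orthogonal pair. So $x\in E(Q)$ for some $Q\in\mathcal T^\times$. Among all $Q\in\mathcal T^\times$ for which $E(Q)$ contains such a vector, choose $Q_0$ with $k:=\dim E(Q_0)$ least.

By the remark following (1), $S$ is nondegenerate and indefinite on $E(Q_0)$. Hence $k\ge2$, and $E(Q_0)$ contains two independent vectors with $x^TSx=0$. One of them lies in $\Omega$. So Lemma 8(b) applies and gives $\mathcal O$ and $\mathcal Z$. Shrink $\mathcal O$ so that $\mathcal O\subseteq\mathcal T^\times$ and $S$ is indefinite on $E(Q)$ for all $Q\in\mathcal Z$.

*Step 1. We claim that*
$$Q\in\mathcal T,\quad E(Q)\cap\Omega\ne\emptyset\quad\Longrightarrow\quad\dim E(Q)\ge k. \tag{5}$$
By Lemma 7(i), the set
$$\mathcal I:=\{(x,Q)\in\Omega\times\mathcal T:Qx=Ax\}$$
is an affine bundle over $\Omega$ with fibres of dimension $d-n$. So it is a connected real analytic manifold of dimension $d$. Its points with $Q\in\mathcal Z$ form a nonempty submanifold of dimension $(d-k)+k=d$, which is therefore open. The minors of $Q-A$ of order $n-k+1$ vanish there. By analyticity, they vanish on all of $\mathcal I$. This proves (5).

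*Step 2. We have $k=2$.* By Lemma 9, there are $P\in\mathcal T$ and $x\in\Omega$ with $Px=0$ and $\dim\ker P\le2$. Choose $H\in\mathcal T$ with $Hx=Ax$. By (5), the kernel of $H+sP-A$ has dimension at least $k$ for every $s$. Dividing by $s$ and letting $s\to\infty$ gives $\dim\ker P\ge k$.

*Step 3. For some $Q_1\in\mathcal Z$, the eigenvalue $1$ of $A^{-1}Q_1$ is semisimple.* Suppose that it is not semisimple for $K=A^{-1}Q$, where $Q\in\mathcal Z$. The nonzero space $\ker(K-I)\cap\operatorname{ran}(K-I)$ is the sum of its intersections with the spaces $U_\pm$ of (1). So it contains a vector $x$ with $x^TQx\ne0$. Then $x\in E(Q)\cap\Omega$, and
$$Qx=Ax\in A\operatorname{ran}(K-I)=\operatorname{ran}(Q-A).$$
Equality in (3) gives $Q\in\operatorname{Tan}_Q\mathcal Z$.

If this happened at every point of $\mathcal Z$, the radial vector field would be tangent to $\mathcal Z$. Then $sQ_0\in\mathcal Z$ for all $s$ near $1$, and $\det(sQ_0-A)$ would vanish identically. This is false at $s=0$.

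*Step 4.* By Steps 2 and 3, the eigenvalue $1$ of $A^{-1}Q_1$ has algebraic multiplicity two. For $Q\in\mathcal T$ near $Q_1$, let $L(Q)$ be the real invariant plane of $A^{-1}Q$ belonging to its two eigenvalues near $1$. This plane varies continuously and $L(Q_1)=E(Q_1)$, so $Q$ is indefinite on it.

Being a spectral subspace, $L(Q)$ is the sum of its intersections with $U_+$ and $U_-$. Both intersections must be lines. Hence $Qx=\mu Ax$ for some $x\in\Omega$ and some real $\mu$ near $1$. By (5), $\mu^{-1}Q\in\mathcal Z$.

Thus the image of the smooth map $\mathbb R\times\mathcal Z\to\mathcal T$, $(\mu,H)\mapsto\mu H$, contains a neighbourhood of $Q_1$. This is impossible, since the domain has dimension $d-1$. □

**Proof of Theorem 2.** Lemma 10 gives (2) $\Rightarrow$ (1). Conversely, let $\mathcal T^\times$ be a test set. By Lemma 4, each orthogonal pair $(u,v)$ is detected by some $Q\in\mathcal T^\times$. Then $0\ne Qu\in\mathbb Rv$, so a nonzero multiple of $Q$ maps $u$ to $v$. □

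**Lemma 11.** *We have $t(n)\le\max\{h(n),n+3\}$.*

**Proof.** Let $d$ denote this maximum. Let $\mathcal G\subseteq V^d$ consist of the tuples $(Q_1,\dots,Q_d)$ such that $Q_1x,\dots,Q_dx$ span $\mathbb R^n$ for every $x\ne0$. This set is open, and it is nonempty because $d\ge h(n)$. Call a tuple in $\mathcal G$ *bad* for an orthonormal pair $(u,v)$ if no nonsingular matrix in its span maps $u$ to $v$.

Fix a pair and choose orthonormal coordinates with $u=e_1$ and $v=e_n$. Let $Q'$ be obtained from $Q$ by deleting the first and last rows and columns. If $Qe_1=\lambda e_n$, then $\det Q=-\lambda^2\det Q'$.

Fix all entries of the $Q_i$ outside the blocks $Q_i'$. The vectors $c\in\mathbb R^d$ with $\sum c_iQ_ie_1\in\mathbb Re_n$ form a space of dimension $d-n+1\ge4$, on which $\lambda$ is a nonzero linear functional. For a bad tuple, $\det\sum c_iQ_i'$ must therefore vanish identically on this space.

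Choose four independent vectors $c$ in this space. The corresponding matrices $\sum c_iQ_i'$, say $P_1,\dots,P_4$, are given by a surjective linear map of $(Q_1',\dots,Q_d')$. For a bad tuple, both $(P_1,P_2)$ and $(P_3,P_4)$ lie in the set of Theorem 4(d), with $r=n-2$. So the tuples that are bad for $(u,v)$ have codimension at least $2n-2$.

Badness is a semialgebraic condition, and the orthonormal pairs form a set of dimension $2n-3$. Hence some tuple in $\mathcal G$ is bad for no pair. Its span satisfies condition 2 of Theorem 2. □

**Lemma 12.** *If $n=2^k+2$ with $k\ge1$, then every separating space $\mathcal T\subseteq V$ has dimension at least $2n-2$.*

**Proof.** Put $r:=n-2=2^k$, and suppose that $\dim\mathcal T\le2r+1$. By Lemma 7(i), some hyperplane of $\mathbb R^n$ meets $\mathcal N$ only in $0$. It defines a copy $M$ of $\mathbb RP^r$ in $\mathbb RP^{r+1}$.

By Lemma 7(ii), $\varphi$ embeds $M$ in $\mathbb S^{2r}$, and hence in $\mathbb R^{2r}$. It also immerses a neighbourhood of $M$ in $\mathbb RP^{r+1}$. So the normal bundle of the embedding contains a line subbundle. Changing the sign on this line and fixing its orthogonal complement is a bundle automorphism which reverses the orientation of each fibre. The twisted Euler number therefore equals its negative, and so is zero.

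On the other hand, let $a$ generate $H^1(M;\mathbb Z_2)$. Since $r$ is a power of two,
$$\bar w(M)=(1+a)^{-r-1}=(1+a)^{r-1}.$$
Thus $\bar w_1\bar w_{r-1}=a^r\ne0$, contradicting Theorem 4(c). □

**Proof of Theorem 3.** A space satisfying the conditions of Theorem 2 is separating. So Lemmas 7 and 11 give the last two inequalities in part 1.

For the first inequality, put $\ell:=\lfloor\log_2n\rfloor$ and $m:=\lceil n/2\rceil-\ell$. If $m\le0$, then $2n-6\log_2n<0$ and there is nothing to prove. Otherwise $1\le m<2^\ell$, so $\alpha(m)\le\ell$ and $2(m+\alpha(m)-1)\le n-1$. Lemma 7(iii) and Theorem 4(b) give
$$h(n)-1>4m-2\alpha(m)\ge2n-6\ell\ge 2n-6\log_2 n.$$

The Hankel matrices form a space of dimension $2n-1$. By Lemma 13 in the Appendix, this space satisfies condition 2 of Theorem 2.

For even $n$, consider the space of matrices
$$Q=\begin{bmatrix}H_1&H_2\\H_2&-H_1\end{bmatrix},$$
where $H_1$ and $H_2$ are real Hankel matrices of order $n/2$. It has dimension $2n-2$. The matrix $Q$ maps $(x,y)$ to $(x',y')$ exactly when $(H_1+iH_2)(x-iy)=x'+iy'$. So the complex case of Lemma 13 gives condition 2. This proves part 2. (The two spaces come from real and complex polynomial multiplication, the classical examples of nonsingular symmetric bilinear maps.)

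Part 3 follows from part 2 and Lemma 12. □

## Appendix

The following fact was used in the proof of Theorem 3. It holds in every order $m\ge1$.

**Lemma 13.** *Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $u,v\in\mathbb F^m$ be nonzero. Then $Hu=v$ for some nonsingular Hankel matrix $H$ over $\mathbb F$.*

**Proof.** A Hankel matrix represents a form $(f,g)\mapsto\psi(fg)$ on the polynomials in $z$ of degree less than $m$. Here $\psi$ is a linear functional on the polynomials of degree at most $2m-2$. The condition $Hu\in\mathbb Fv$ imposes $m-1$ linear equations, so it holds for $m$ independent functionals $\psi_1,\dots,\psi_m$.

The polynomials $s\mapsto\psi_i((z-s)^{2m-2})$ are linearly independent. Their Wronskian is therefore nonzero at some real $s$. For this $s$, the matrix
$$\big[\psi_i((z-s)^j)\big],\qquad 1\le i\le m,\quad m-1\le j\le2m-2,$$
is nonsingular. So some combination $\psi$ of the $\psi_i$ satisfies $\psi((z-s)^{m-1})=1$ and $\psi((z-s)^j)=0$ for $m\le j\le 2m-2$.

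In the basis $1,z-s,\dots,(z-s)^{m-1}$, the form of $\psi$ has ones on the antidiagonal and zeros below it. Its Hankel matrix $H$ is thus nonsingular, and $0\ne Hu\in\mathbb Fv$. Rescaling $H$ gives $Hu=v$. □
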